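# CASTING FUNCTIONS AND THE CONVERGENCE OF ITERATES IN COMPOSITE NONDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask which casting functions $\rho$ force the iterates of Burke's descent method for $F:=f_0+h\circ f$ to converge. Let $h$ be convex and semialgebraic, let $\rho$ be semialgebraic and differentiable at the origin, let there be at least two variables, and allow a fixed positive relative error in the subproblems. Then all bounded runs converge, for all subanalytic $C^2$ data $f_0,f$, if and only if $\rho(d)+\rho(-d)$ is comparable near the origin to a power $\|d\|^p$, where $p\le\infty$ if $h$ is affine, $p<\infty$ if $h$ is polyhedral but not affine, and $p\le2$ otherwise. The polyhedral case rests on a Łojasiewicz inequality for the ε-subdifferential of $F$. Polynomial examples of nonconvergence with exactly solved subproblems are also given.

Key words: Casting Functions, ε-Subdifferential, Łojasiewicz Inequality, Armijo Stepsize, Polyhedral Functions.

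## 1. Introduction

This paper concerns descent methods for functions of the form

$$F=f_0+h\circ f, \tag{1.1}$$

where $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^m$ are smooth and $h:\mathbb R^m\to\mathbb R$ is convex. In the framework of Burke [6], one linearizes the smooth data, adds a *casting function* $\rho(d)$ of the step, minimizes the result approximately, and performs an Armijo search. Burke extends a definition of Wets [15] by dropping symmetry, so that $\rho$ may be a quadratic form, a power of a norm, the indicator of a trust region, or something less regular. Under mild conditions, all of these choices produce stationary accumulation points. We ask which of them produce only one.

For analytic $F$, Absil, Mahony and Andrews [1] prove convergence of the iterates under an angle condition, and Attouch, Bolte and Svaiter [2] give a nonsmooth version of the argument. Bolte and Pauwels [5] treat SQP methods, and Pauwels [13] treats the composite Gauss–Newton method with definable data, a quadratic proximal term and exact subproblems. Bregman distances are studied in [11, 12], where convergence of the whole sequence is obtained for locally strongly convex kernels. Cristofari [7] treats higher powers of the norm for smooth pseudoconvex objectives. On the negative side, Bolte, Combettes and Pauwels [3] construct smooth convex problems on which the Frank–Wolfe iterates do not converge. We know of no earlier result that relates the permissible regularizers to the outer function $h$.

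That relation is expressed by the set of exponents

$$P(h):=\begin{cases}(1,\infty]&\text{if $h$ is affine},\\ (1,\infty)&\text{if $h$ is polyhedral but not affine},\\ (1,2]&\text{otherwise}.\end{cases} \tag{1.2}$$

Suppose that $h$ and $\rho$ are semialgebraic, $\rho$ is differentiable at the origin, $n\ge2$, and Burke's relaxation parameter satisfies $r<1$. We show that bounded runs converge for all subanalytic $C^2$ data exactly when $\rho(d)+\rho(-d)$ is comparable near the origin to $\|d\|^p$ for some $p\in P(h)$. Thus cubic regularization is always safe for an $l_1$ penalty, but not for an $l_2$ penalty.

Section 2 describes the algorithm, and Section 3 the local structure of casting functions. In Section 4 we prove that, for polyhedral $h$, the Łojasiewicz inequality at a level $F^*$ remains true for ε-subgradients, with ε as large as any fixed fraction of $F(x)-F^*$. Section 5 contains the convergence theorem and its converse. Section 6 gives examples, including two in which the subproblems are solved exactly.

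Our notation follows [6] and Rockafellar [14]. The norm $\|\cdot\|$ is Euclidean, $B$ is its closed unit ball, and $\psi(\cdot|S)$ is the indicator of $S$. We write $\alpha\asymp\beta$ if each quantity is at most a constant multiple of the other. We set $1/\infty:=0$, and $t^\infty:=0$ for $0\le t<1$. The letter $C$ denotes positive constants that may change from line to line.

A map is called *tame* if its restriction to every closed ball is globally subanalytic. Semialgebraic and real analytic maps are tame. We use the following standard facts (see [8]).

- Globally subanalytic sets are stable under first-order definitions, and those in $\mathbb R$ are finite unions of points and intervals.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A bounded globally subanalytic function on $(0,t_0)$ is, for small $t$, a convergent power series in $t^{1/k}$ for some integer $k\ge2$ (its *Puiseux series*).
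- A semialgebraic function on $\mathbb R^m$ is analytic on a dense open set with finitely many components.

## 2. The model algorithm

Throughout, $h$ is finite, convex and tame, and $f_0$ and $f$ are tame and of class $C^2$. A casting function is a closed proper convex function $\rho$ on $\mathbb R^n$ that is finite near the origin, has bounded level sets, and satisfies $\min\rho=\rho(0)=0$. Those differentiable at the origin form the class $\mathscr C'$. Set

$$M(d;x):=f_0'(x)d+h(f(x)+f'(x)d)-h(f(x)),$$

$$\Delta(d;x,\rho):=M(d;x)+\rho(d),\qquad s(x,\rho):=-\inf_d\Delta(d;x,\rho).$$

The function $M(\cdot\,;x)$ is convex and vanishes at the origin, and $x$ is stationary exactly when $M(\cdot\,;x)\ge0$. Since $h$ is locally Lipschitz, for $x$ and $d$ in bounded sets there is a $K>0$ with

$$|F(x+d)-F(x)-M(d;x)|\le K\|d\|^2. \tag{2.1}$$

Fix $c,\gamma\in(0,1)$ and $r\in(0,1]$. The iteration is

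$$x_{i+1}:=x_i+\lambda_id_i,\qquad \lambda_i:=\max\{\gamma^k:F(x_i+\gamma^kd_i)-F(x_i)\le c\gamma^k\Delta_i,\ k=0,1,\dots\}. \tag{2.2}$$

**2.3 Definition.** Let $\rho_i$ be casting functions and put $s_i:=s(x_i,\rho_i)$. An infinite sequence generated by (2.2) is a *run* if, for all $i$,

(a) $\Delta(d_i;x_i,\rho_i)\le0$, and

(b) $M(d_i;x_i)\le\Delta_i\le-r\min\{1,s_i\}<0$.

It is a *$D_1$-run* if moreover $\Delta(d_i;x_i,\rho_i)\le\Delta_i=-rs_i$. A run is *bounded* if $\{x_i\}$ and $\{d_i\}$ are bounded.

**Remark.** The $D_1$-runs are the nonterminating sequences produced by the directions $D_1$ of [6, Section 4]. The directions $D_3$ defined there also produce runs, as do those directions in $D_2$ that satisfy (a). If $\rho_i=\rho$ grows superlinearly at infinity or has bounded domain, then (a) shows that $\{d_i\}$ is bounded whenever $\{x_i\}$ is.

The next lemma is a quantitative form of [6, Theorem 2.4].

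**2.4 Lemma.** *Along a bounded run, $F(x_i)$ decreases strictly to a finite limit $F^*$, and $s_i\to0$. With $E_i:=F(x_i)-F^*$, we have for large $i$*

$$E_i-E_{i+1}\ge cr\lambda_is_i\ge s_i^2/C.$$

**Proof.** By (2.1) and convexity, $F(x_i+\lambda d_i)-F(x_i)\le\lambda\Delta_i+C\lambda^2$ for $\lambda\in[0,1]$. Hence $\lambda_i\ge\min\{1,\gamma(1-c)|\Delta_i|/C\}$. The Armijo inequality gives $\sum\lambda_i|\Delta_i|<\infty$, so $\Delta_i\to0$. The assertions now follow from 2.3(b). □

## 3. Casting functions

**3.1 Definition.** A casting function has *order* $p\in(1,\infty]$ if $\rho(d)+\rho(-d)\asymp\|d\|^p$ near the origin.

Order $\infty$ means that $\rho$ vanishes near the origin. The convergence proof will use the following condition, in which $a,b>0$, $\delta\in(0,1)$ and $\ell\in\mathbb R^n$:

$$\begin{aligned}&\rho(d)\le b\|d\|^p&&\text{if }\|d\|\le\delta,\\ &\rho(d)\ge a\|d\|^p&&\text{if }\|d\|\le\delta\text{ and }\langle\ell,d\rangle\le\|d\|.\end{aligned} \tag{3.2}$$

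For $\ell=0$ this is a two-sided power bound. In general it allows $\rho$ to be arbitrarily flat on a pointed cone. It implies that $\rho$ has order $p$, because the lower bound applies to at least one of $\pm d$.

**3.3 Lemma.** *Let $\rho\in\mathscr C'$ be semialgebraic.*

(a) *If $\rho$ has order $p$, then it satisfies* (3.2).

(b) *If $\rho$ has no order, then there are exponents $1<p<q<\infty$, vectors $u$, $v_0$ and $e\ne0$, and a globally subanalytic selection $v(t)\in\partial\rho(tu)$ such that, as $t\downarrow0$,*

$$\frac{\rho(tu)}{t^p}\to1,\qquad\rho(\pm te)=O(t^q),\qquad\frac{v(t)}{t^{p-1}}\to v_0,\qquad\langle v_0,u\rangle=p,\qquad\langle v_0,e\rangle=0.$$

**Proof.** If $\rho$ vanishes near the origin, then (3.2) holds with $p=\infty$. Otherwise the Puiseux series gives $\max_{tB}\rho\asymp t^p$ for some finite $p$, and $p>1$ since $\rho\in\mathscr C'$. For each $d$, the quotient $\rho(td)/t^p$ is bounded and semialgebraic for small $t$, so it has a limit $\hat\rho(d)$. The convergence is uniform on bounded sets [14, Theorem 10.8]. Thus $\hat\rho$ is convex, nonnegative, positively homogeneous of degree $p$, and not identically zero. Its zero set $Z$ is a closed convex cone.

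If $Z$ contains no line, choose $\ell$ with $\langle\ell,d\rangle>\|d\|$ on $Z\setminus\{0\}$. Then $\hat\rho$ has a positive minimum on $\{d:\|d\|=1,\ \langle\ell,d\rangle\le1\}$. Uniform convergence yields (3.2), and $\rho$ has order $p$.

Suppose that $Z$ contains a line $\mathbb Re$. Then $\rho(\pm te)=o(t^p)$, and hence $\rho(\pm te)=O(t^q)$ for some $q>p$. Choose $u$ with $\hat\rho(u)=1$. Comparison of the directions $u$ and $e$ shows that $\rho$ has no order. Since $\rho(d)=O(\|d\|^p)$, any globally subanalytic selection $v(t)\in\partial\rho(tu)$ is $O(t^{p-1})$, so $v(t)/t^{p-1}$ has a limit $v_0$. The subgradient inequality gives in the limit

$$\hat\rho(d)\ge1+\langle v_0,d-u\rangle\quad\text{for all }d.$$

Taking $d=\lambda u$ with $\lambda$ near $1$ gives $\langle v_0,u\rangle=p$. Taking $d\in\mathbb Re$ gives $\langle v_0,e\rangle=0$. □

## 4. The ε-subdifferential

For $\varepsilon\ge0$ define

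$$\partial_\varepsilon F(x):=\{v:M(d;x)\ge\langle v,d\rangle-\varepsilon\text{ for all }d\}. \tag{4.1}$$

By the chain rule for ε-subgradients, this is the set $\nabla f_0(x)+f'(x)^{\mathrm T}\partial_\varepsilon h(f(x))$ of [6, Lemma 6.2.8].

**4.2 Lemma.** *If $t>0$ and $M(\cdot\,;x)\ge-\varepsilon$ on $tB$, then there is a $v\in\partial_\varepsilon F(x)$ with $\|v\|\le\varepsilon/t$.*

**Proof.** Let $\bar d$ minimize $M(\cdot\,;x)$ on $tB$. There is a subgradient $v$ at $\bar d$ with $\langle v,\bar d\rangle=-t\|v\|$. Then $M(d;x)\ge-\varepsilon+t\|v\|+\langle v,d\rangle$ for all $d$. This gives $v\in\partial_\varepsilon F(x)$, and $d=0$ gives the bound. □

The following theorem is our main tool. Its proof follows a curve of least slope, as in Kurdyka [10]. The additional observation is that the variation of the multipliers along that curve has, asymptotically, a favorable sign.

**4.3 Theorem.** *Let $h$ be polyhedral, let $X\subset\mathbb R^n$ be compact, and let $F^*\in\mathbb R$ and $\kappa\in(0,1)$. There exist $C,t_0>0$ and $\theta\in(0,1)$ such that*

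$$(F(x)-F^*)^\theta\le C\|v\|$$

*whenever $x\in X$, $\;0<F(x)-F^*\le t_0$, $\;0\le\varepsilon\le\kappa(F(x)-F^*)$, and $v\in\partial_\varepsilon F(x)$.*

**Proof.** We may assume that $X$ is a ball and $F^*=0$. Writing $h$ as a maximum of affine functions gives $F=\max_{j\le J}g_j$, with each $g_j$ tame and $C^2$, and

$$F(x)+M(d;x)=\max_j\,[g_j(x)+g_j'(x)d].$$

Let $\Sigma$ be the unit simplex in $\mathbb R^J$. By linear programming duality, $v\in\partial_\varepsilon F(x)$ if and only if $v=\sum y_j\nabla g_j(x)$ for some $y\in\Sigma$ with $\sum y_j(F(x)-g_j(x))\le\varepsilon$. We must therefore bound $\|\sum y_j\nabla g_j(x)\|$ from below on the compact set

$$A_t:=\Big\{(x,y)\in X\times\Sigma:\ F(x)=t,\ \ \sum_jy_j(t-g_j(x))\le\kappa t\Big\}.$$

Either $A_t$ is empty for all small $t>0$, and there is nothing to prove, or it is nonempty for all small $t>0$. In the second case choose a globally subanalytic curve $(x(t),y(t))\in A_t$ that minimizes this norm, and set $v(t):=\sum y_j(t)\nabla g_j(x(t))$. The Puiseux series of the curve gives a $\theta\in(0,1)$ with

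$$\|x'(t)\|+\|y'(t)\|=O(t^{-\theta}). \tag{4.4}$$

The function $G(t):=\sum y_j(t)g_j(x(t))$ lies between $(1-\kappa)t$ and $t$. Its Puiseux series therefore starts with a linear term, and $\lim_{t\downarrow0}G'(t)\ge1-\kappa$. Since $\sum y_j'=0$, differentiation gives

$$\langle v(t),x'(t)\rangle=G'(t)+\sum_jy_j'(t)\,\big(t-g_j(x(t))\big).$$

Consider the $j$th term of the sum, and note that $t-g_j(x(t))\ge0$. If $y_j(0+)=0$, then $y_j'(t)\ge0$ for small $t$, and the term is nonnegative. If $y_j(0+)>0$, then $t-g_j(x(t))\le\kappa t/y_j(t)=O(t)$, and the term tends to zero by (4.4). Hence

$$\liminf_{t\downarrow0}\,\langle v(t),x'(t)\rangle\ge1-\kappa.$$

Together with (4.4), this yields $t^\theta\le C\|v(t)\|$ for small $t$. □

**Remark.** The function $F(x)=|x|$ shows that $\kappa=1$ cannot be allowed.

For general $h$ there is a weaker inequality. It comes from passing to a nearby point with a small exact subgradient, a device used for Taylor-like models by Drusvyatskiy, Ioffe and Lewis [9].

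**4.5 Lemma.** *Let $X$ be compact and $F^*\in\mathbb R$. There exist $C,t_0>0$ and $\theta\in(0,1)$ such that*

$$(F(x)-F^*)^\theta\le C(\|v\|+\sqrt\varepsilon)$$

*whenever $x\in X$, $\;0<F(x)-F^*\le t_0$, $\;\varepsilon\ge0$, and $v\in\partial_\varepsilon F(x)$.*

**Proof.** The function $F$ is continuous and subanalytic. By the nonsmooth Łojasiewicz inequality [4, Theorem 3.1] and compactness, there are $\theta\in[\frac12,1)$ and $t_0>0$ such that $|F(z)-F^*|^\theta\le C\|w\|$ whenever $z\in X+B$, $|F(z)-F^*|\le2t_0$, and $w$ is a Fréchet subgradient of $F$ at $z$.

Put $\eta:=\|v\|+\sqrt\varepsilon$. It suffices to treat small $\eta$. Let $\bar d$ minimize

$$F(x+d)-F(x)-\langle v,d\rangle+(K+1)\|d\|^2$$

over $d\in B$. By (2.1) and (4.1), the minimum lies between $\|\bar d\|^2-\varepsilon$ and $0$. Hence $\|\bar d\|\le\sqrt\varepsilon<1$, and $z:=x+\bar d$ satisfies $|F(z)-F(x)|\le C\eta^2$. The vector $v-2(K+1)\bar d$ is a Fréchet subgradient at $z$ of norm at most $C\eta$. Therefore $F(x)-F^*\le C\eta^{1/\theta}+C\eta^2\le C\eta^{1/\theta}$. □

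## 5. Convergence

We begin with sufficiency. Here the casting functions may vary with the iteration, and they need be neither tame nor convergent.

**5.1 Theorem.** *Let $r\in(0,1]$ and $p\in P(h)$. Suppose that the $\rho_i$ satisfy* (3.2) *with $a,b,\delta,\ell$ independent of $i$. Then every bounded run satisfies $\sum\|x_{i+1}-x_i\|<\infty$ and converges to a stationary point of $F$.*

**Proof.** We use the notation of Lemma 2.4 and consider only large $i$, so that $s_i$ and $E_i$ are small. We first claim that

$$\|d_i\|\le\langle\ell,d_i\rangle+Cs_i^{1/p}. \tag{5.2}$$

This is clear if $p=\infty$ or if $\langle\ell,d_i\rangle>\|d_i\|$. Otherwise let $d$ be the positive multiple of $d_i$ of length $\min\{\|d_i\|,\delta\}$. By 2.3(a) and convexity, $M(d;x_i)\le-\rho_i(d)\le-a\|d\|^p$. Fix $\mu\in(0,1)$ with $b\mu^{p-1}\le a/2$. Then

$$-s_i\le\Delta(\mu d;x_i,\rho_i)\le-\mu a\|d\|^p+b\mu^p\|d\|^p\le-\tfrac12\mu a\|d\|^p.$$

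Since $s_i\to0$, this forces $d=d_i$ and $\|d_i\|\le Cs_i^{1/p}$, which gives (5.2).

Next, on the ball of radius $\delta s_i^{1/p}$ we have $\rho_i\le bs_i$, and hence $M(\cdot\,;x_i)\ge-\varepsilon_i$, where $\varepsilon_i:=(1+b)s_i$. Lemma 4.2 provides

$$v_i\in\partial_{\varepsilon_i}F(x_i)\quad\text{with}\quad\|v_i\|\le Cs_i^{1-1/p}. \tag{5.3}$$

We deduce that, for some $\theta\in(0,1)$,

$$E_i^\theta\le Cs_i^{1-1/p}. \tag{5.4}$$

*Case 1: $h$ is affine.* Here $v_i=\nabla F(x_i)$, and Theorem 4.3 applies with $\varepsilon=0$.

*Case 2: $h$ is polyhedral and $p<\infty$.* If $\varepsilon_i\le E_i/2$, apply Theorem 4.3 with $\kappa=\frac12$. Otherwise $E_i^{1-1/p}\le Cs_i^{1-1/p}$. The larger of the two exponents serves for all large $i$, and it is less than one.

*Case 3: $p\le2$.* Here $\sqrt{\varepsilon_i}\le Cs_i^{1-1/p}$, and Lemma 4.5 applies.

By Lemma 2.4, (5.4) and the concavity of $t^{1-\theta}$,

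$$\lambda_is_i^{1/p}\le C(E_i-E_{i+1})E_i^{-\theta}\le C(E_i^{1-\theta}-E_{i+1}^{1-\theta}).$$

Multiplying (5.2) by $\lambda_i$ and summing from a large index $j$, we obtain

$$\sum_{i=j}^{k}\|x_{i+1}-x_i\|\le\langle\ell,x_{k+1}-x_j\rangle+CE_j^{1-\theta}.$$

The right side is bounded in $k$, so the run has finite length and a limit $x^*$. Passing to the limit in (5.3), we get $M(\cdot\,;x^*)\ge0$. □

The three constructions needed for the converse share one mechanism.

**5.5 Lemma.** *Let $u$ and $e$ be linearly independent, let $\xi_0>0$, and set*

$$H:=\{ye-\xi u:\ 0<\xi\le\xi_0,\ |y|\le2\}.$$

*Let $t$ be a continuous function on $H$ with $0<t<\xi$. Suppose that at every $x\in H$ both of the directions $d=tu\pm(t/\xi)e$ satisfy*

$$\max\{\Delta(d;x,\rho),\ F(x+d)-F(x)\}\le-r\,s(x,\rho)<0. \tag{5.6}$$

*Then some bounded $D_1$-run with $\rho_i=\rho$ does not converge.*

**Proof.** Both directions are permitted in a $D_1$-run, and the unit step is accepted. Start at $-\xi_0u$. Use the sign $+$ until $y\ge1$, then the sign $-$ until $y\le-1$, and so on. The iterates remain in $H$, and $\xi_{i+1}=\xi_i-t_i$. Since $t$ is bounded away from zero on compact subsets of $H$, we have $\xi_i\to0$. Thus $\prod(1-t_i/\xi_i)=0$, so $\sum t_i/\xi_i=\infty$, and the sign changes infinitely often. □

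We can now answer the question of the introduction.

**5.7 Theorem.** *Let $n\ge2$ and $c,\gamma,r\in(0,1)$. Let $h$ be finite, convex and semialgebraic, let $\rho\in\mathscr C'$ be semialgebraic, and take $\rho_i=\rho$ for all $i$. The following statements are equivalent:*

(a) *for all tame $C^2$ data $f_0,f$, every bounded run has finite length;*

(b) *for all tame $C^2$ data $f_0,f$, every bounded $D_1$-run converges;*

(c) *$\rho$ has an order $p$, and $p\in P(h)$.*

**Proof.** Lemma 3.3(a) and Theorem 5.1 give (c)⇒(a), and (a)⇒(b) is clear. If (c) fails, then one of the three cases below occurs. In each we verify the hypotheses of Lemma 5.5 for small $\xi_0$. Asymptotic statements refer to $\xi\downarrow0$ and are uniform in $|y|\le2$. In the first two cases, $-u$ is the first coordinate vector and $e$ is a short multiple of the second, so that $\xi$ is the first coordinate of $x$.

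*Case 1: $h$ is polyhedral but not affine, and $\rho$ vanishes near the origin.* The restriction of $h$ to some line has a breakpoint. Hence there are $z,w,\alpha$ such that $h(z+\xi w)=h(z)+\alpha\xi+|\xi|$ for small $|\xi|$. Put $f(x):=z+\xi w$ and $f_0(x):=-h(z)-\alpha\xi$. Then $F$ is convex, equals $|\xi|$ for small $|\xi|$, and satisfies $M(d;x)=F(x+d)-F(x)$. Thus $s(x,\rho)=\xi$ on $H$, and $t:=r\xi$ satisfies (5.6).

*Case 2: $h$ is not polyhedral, and $\rho(d)=O(\|d\|^p)$ for some finite $p>2$.* The function $h$ is analytic on a dense open set with finitely many components. If its Hessian vanished there, then $h$ would be the maximum of finitely many affine functions. Hence there are $z,w$ such that $k(\xi):=h(z+\xi w)$ is analytic near $0$, with $k''(0)=1$.

Choose an integer $N$ with $(N-2)p>2N-2$, and let $k_N$ be the Taylor polynomial of $k$ of degree $N$ at $0$. Put

$$f(x):=z+\xi w,\qquad f_0(x):=\xi^N/N-k_N(\xi).$$

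Then $F$ depends only on $\xi$, and we take $t:=dF/d\xi=(1+o(1))\xi^{N-1}$. If $\sigma$ is the first coordinate of $d$, then

$$M(d;x)=t\sigma+k(\xi+\sigma)-k(\xi)-k'(\xi)\sigma.$$

For $|\sigma|\le3t$ this equals $t\sigma+\frac12\sigma^2+o(t^2)$. By convexity,

$$\inf_dM(d;x)=-(\tfrac12+o(1))t^2. \tag{5.8}$$

For $d=tu\pm(t/\xi)e$ we have $\sigma=-t$ and $\rho(d)=O(\xi^{(N-2)p})=o(t^2)$. Therefore both $\Delta(d;x,\rho)$ and $-s(x,\rho)$ equal $-(\frac12+o(1))t^2$, while $F(x+d)-F(x)=-(1+o(1))t^2$. Since $r<1$, (5.6) follows.

*Case 3: $\rho$ has no order.* Take $p,q,u,e,v_0$ and $v(\cdot)$ from Lemma 3.3(b). We construct a smooth objective whose negative gradients lie on the curve $v$.

By the Puiseux series, there is an integer $N$ with $(N-2)q\ge Np$ for which $V(\tau):=v(\tau^N)$ extends analytically to a neighborhood of $\tau=0$. Its leading term is $\tau^Lv_0$, where $L:=N(p-1)$. The function $W(\tau):=V'(\tau)/(L\tau^{L-1})$ is analytic, with $W(0)=v_0$. By the implicit function theorem, the equation

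$$\tau+\langle W(\tau),x\rangle=0$$

defines an analytic function $\tau(x)$ near $x=0$, with $\tau(0)=0$. Put $f:=0$ and, near the origin,

$$f_0(x):=-\langle V(\tau(x)),x\rangle-\frac{L}{L+1}\,\tau(x)^{L+1}.$$

Extend $f_0$ to $\mathbb R^n$ with a semialgebraic $C^2$ cutoff. The terms containing $\nabla\tau$ cancel in the derivative, so $\nabla F(x)=-V(\tau(x))$ near the origin.

Since $\langle v_0,e\rangle=0$ and $\langle v_0,u\rangle=p$, we have $\tau(ye-\xi u)=\xi\chi(\xi,y)$, where $\chi$ is analytic and $\chi(0,0)=p$. After shortening $e$, we may assume that these formulas hold, with $\chi>0$, for $|y|\le3$ and small $|\xi|$. Take $t:=\tau(x)^N\asymp\xi^N$. On $H$ we have $M(d;x)=-\langle v(t),d\rangle$ and $v(t)\in\partial\rho(tu)$, so

$$s(x,\rho)=\rho^*(v(t))=\langle v(t),tu\rangle-\rho(tu)=(p-1+o(1))t^p.$$

Write the two directions as $d=tu\pm\xi z$, where $z:=(t/\xi^2)e$. Then $\rho(\pm z)=O(\xi^{(N-2)q})=O(t^p)$, and convexity gives

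$$\rho(d)\le(1-\xi)\,\rho\Big(\frac{tu}{1-\xi}\Big)+\xi\rho(\pm z)=(1+o(1))t^p.$$

At every point of the segment $[x,x+d]$, the gradient of $F$ is $-v(t')$ for some $t'=(1+o(1))t$. Fenchel's inequality gives

$$|\langle v(t'),z\rangle|\le\rho^*(v(t'))+\max\rho(\pm z)=O(t^p),$$

and hence $\langle v(t'),d\rangle=(p+o(1))t^p$. Consequently $\Delta(d;x,\rho)\le-(p-1+o(1))t^p$ and $F(x+d)-F(x)=-(p+o(1))t^p$. Again (5.6) follows. □

**Remark.** In Case 2, (5.8) shows that $0\in\partial_\varepsilon F(x)$ for $\varepsilon=t^2\asymp F(x)^{2-2/N}$. Hence the conclusion of Theorem 4.3, required for all data, characterizes the polyhedral functions among the finite convex semialgebraic $h$.

## 6. Examples

The necessity of 5.7(c) was proved by using the freedom left by $r<1$. We do not have a complete classification for $r=1$. However, the first two subsections show that neither the bound $p\le2$ nor the bound $p<\infty$ can be removed from Theorem 5.1 by solving the subproblems exactly.

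### 6.1. A sum of Euclidean norms

Spirals toward a circle of minimizers are familiar for nonanalytic objectives [1]. Here the objective is a radial polynomial, and the rotation comes from its composite representation.

Let $2<p<\infty$, and choose an even $N\ge4$ with $(N-2)p>2N-2$. For $j=1,2,3$, let $e_j\in\mathbb R^2$ be the unit vector at angle $j\pi/3$, and let $\perp$ denote rotation by $\pi/2$. For $x\in\mathbb R^2$ put

$$\xi:=\|x\|^2-1,\qquad g_j:=\xi\langle e_j,x\rangle,\qquad w_j:=1+\langle e_j+e_j^\perp,x\rangle^2,$$

$$f_j:=w_j\,(1-g_j^2,\ 2g_j),\qquad f_0:=\xi^N/N-\sum_{j=1}^3w_j(1+g_j^2).$$

Let $f:=(f_1,f_2,f_3)$ and $h(z_1,z_2,z_3):=\sum\|z_j\|$. The maps $f_0$ and $f$ are polynomial. Since $\|f_j\|=w_j(1+g_j^2)$, we have $F=\xi^N/N$.

**6.1.1 Theorem.** *For these data, let $\rho$ be any casting function with $\rho(d)=O(\|d\|^p)$ near the origin, and let $\frac{15}{16}<r\le1$. If $\|x_0\|-1$ is positive and sufficiently small, then $D_1$-runs from $x_0$ with $\rho_i=\rho$ exist. Each of them is bounded and accumulates at every point of the unit circle.*

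**Proof.** Let $\vartheta$ be the polar angle of $x$, and put $\vartheta_j:=\vartheta-j\pi/3$ and $t:=\xi^{N-1}$. Write

$$d=\frac{tU}{2}\,\frac{x}{\|x\|}+\frac{tV}{\xi}\,\frac{x^\perp}{\|x\|}.$$

The following estimates hold as $\xi\downarrow0$, uniformly in $\vartheta$ and in bounded $(U,V)$. Direct differentiation gives

$$F'(x)d=(U+o(1))t^2,\qquad g_j'(x)d=(U\cos\vartheta_j-V\sin\vartheta_j+o(1))\,t,$$

and $w_j=2+\sin2\vartheta_j+o(1)$. The component of $f_j'(x)d$ orthogonal to $f_j(x)$ is $2w_j\,g_j'(x)d$. If a planar vector $b$ has components $b_1$ along $z\neq0$ and $b_2$ orthogonal to $z$, and $\|b\|<\|z\|$, then

$$\|z+b\|-\|z\|-b_1=\frac{b_2^2}{\|z+b\|+\|z\|+b_1}.$$

It follows that

$$M(d;x)=F'(x)d+\sum_j(2+o(1))\,w_j\,(g_j'(x)d)^2.$$

The angles $2\vartheta_j$ are equally spaced on the circle, so

$$\sum_j(2+\sin2\vartheta_j)(U\cos\vartheta_j-V\sin\vartheta_j)^2=3(U^2+V^2)-\tfrac32UV.$$

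Also $\rho(d)=O(\xi^{(N-2)p})=o(t^2)$. Therefore

$$t^{-2}\Delta(d;x,\rho)\to\Psi(U,V):=U+6U^2+6V^2-3UV.$$

The minimum of $\Psi$ is $-\frac2{45}$, attained at $(-\frac4{45},-\frac1{45})$. Its minimum on the line $V=0$ is $-\frac1{24}=-\frac{15}{16}\cdot\frac2{45}$. For $\frac{15}{16}<r'<r$, the set $Q:=\{\Psi\le-2r'/45\}$ is thus a compact ellipse in the open quadrant $U<0$, $V<0$.

By convexity and uniform convergence on $Q$, we have $t^{-2}\Delta\ge-2r'/45-o(1)$ outside $Q$, and $t^{-2}s(x,\rho)\to\frac2{45}$. Hence, for small $\xi$, directions with $\Delta(d;x,\rho)\le-r\,s(x,\rho)$ exist, and all of them have $(U,V)\in Q$.

For such a direction, the value of $\xi$ at $x+d$ is $\xi^+=\xi+(U+o(1))t\in(0,\xi)$, because $\|d\|^2=O(t^2/\xi^2)=o(t)$. Thus $F(x+d)-F(x)=(1+o(1))F'(x)d$. Since $F'(x)d\le M(d;x)\le-r\,s(x,\rho)$, the unit step is accepted, and so $\xi_i\downarrow0$.

The angle changes by $(V+o(1))t/\xi$. This is negative, tends to zero, and is comparable in size to $\log(\xi/\xi^+)$. The angles therefore tend to $-\infty$ in steps that tend to zero, which proves the assertion. □

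### 6.2. Exact penalty methods

Let $h(z):=\alpha\|z_+\|_\nu$ with $\alpha>0$, as in [6, Section 6.2]. Variable-metric casting functions $\frac12d^{\mathrm T}H_id$, with eigenvalues in a compact subset of $(0,\infty)$, satisfy (3.2) with $p=2$. Theorem 5.1 then applies for every semialgebraic norm. For the $l_1$ and $l_\infty$ norms it applies also to $\rho(d)=\|d\|^p$ with any $1<p<\infty$. For the $l_2$ norm, with $m,n\ge2$ and $r<1$, Theorem 5.7 gives a counterexample for every $p>2$.

Sequential linear programming corresponds to $p=\infty$. To see that it can fail with unique, exact directions, write $x=(\xi,y)$ and take

$$h=|\cdot|,\qquad f=\xi^2,\qquad f_0=\xi^4y^2,\qquad\rho=\psi(\cdot\,|\,[-1,1]^2),\qquad r=1,\qquad c<\tfrac34.$$

At $(\xi,\pm\frac12)$, with $\xi>0$ small, the only minimizer of the subproblem is $d=(-\xi/2,\mp1)$. Here $s=\xi^2+O(\xi^4)$ and $F(x+d)-F(x)=-\frac34\xi^2+O(\xi^4)$. The unit step is accepted, and $x_i=(2^{-i}\xi_0,(-1)^i/2)$.

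Theorem 4.3 nevertheless controls the function values. Even without convexity of $F$, the predicted decrease asymptotically bounds all of the decrease that remains.

**6.2.1 Corollary.** *Let $h$ be polyhedral, and let every $\rho_i$ vanish on a fixed ball $\delta B$. Along a bounded run, with $F^*:=\lim F(x_i)$,*

$$\liminf_i\frac{s_i}{F(x_i)-F^*}\ge1\qquad\text{and}\qquad F(x_i)-F^*=O(1/i).$$

**Proof.** Lemma 4.2 gives $v_i\in\partial_{s_i}F(x_i)$ with $\|v_i\|\le s_i/\delta$. Fix $\kappa\in(0,1)$. If $s_i\le\kappa E_i$ for infinitely many $i$, then Theorem 4.3 gives $E_i^\theta\le CE_i$ along a subsequence, which contradicts $E_i\to0$. This proves the first assertion. Lemma 2.4 now yields $1/E_{i+1}-1/E_i\ge(E_i-E_{i+1})/E_i^2\ge1/C$ for large $i$, and the second follows. □

### 6.3. Nonsymmetric and anisotropic casting functions

The function $\rho(d):=\|d_+\|^2+\psi(d|B)$ vanishes on the negative orthant near the origin. It has order $2$, so its bounded runs converge for all data satisfying the assumptions of Section 2. On the other hand, the function $\rho(\sigma,\tau):=|\sigma|^{3/2}+\tau^2$ on $\mathbb R^2$ dominates the squared norm near the origin, but it has no order. For $r<1$ it admits a nonconvergent bounded run even on a smooth objective. Quadratic growth of the casting function is therefore neither necessary nor sufficient for the convergence of all bounded runs.

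## References

[1] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", *SIAM Journal on Optimization* 16 (2005) 531–547.

[2] H. Attouch, J. Bolte and B.F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods", *Mathematical Programming* 137 (2013) 91–129.

[3] J. Bolte, C.W. Combettes and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge", arXiv:2202.08711 (2022).

[4] J. Bolte, A. Daniilidis and A.S. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems", *SIAM Journal on Optimization* 17 (2007) 1205–1223.

[5] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs", *Mathematics of Operations Research* 41 (2016) 442–465.

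[6] J.V. Burke, "Descent methods for composite nondifferentiable optimization problems", *Mathematical Programming* 33 (1985) 260–279.

[7] A. Cristofari, "Full convergence of regularized methods for unconstrained optimization", arXiv:2506.11971 (2025).

[8] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84 (1996) 497–540.

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, "Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria", *Mathematical Programming* 185 (2021) 357–383.

[10] K. Kurdyka, "On gradients of functions definable in o-minimal structures", *Annales de l'Institut Fourier* 48 (1998) 769–783.

[11] M.C. Mukkamala, J. Fadili and P. Ochs, "Global convergence of model function based Bregman proximal minimization algorithms", *Journal of Global Optimization* 83 (2022) 753–781.

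[12] P. Ochs, J. Fadili and T. Brox, "Non-smooth non-convex Bregman minimization: unification and new algorithms", *Journal of Optimization Theory and Applications* 181 (2019) 244–278.

[13] E. Pauwels, "The value function approach to convergence analysis in composite optimization", *Operations Research Letters* 44 (2016) 790–795.

[14] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[15] R.J.-B. Wets, "Convergence of convex functions, variational inequalities, and convex optimization problems", in: R.W. Cottle, F. Giannessi and J.-L. Lions, eds., *Variational inequalities and complementarity problems* (John Wiley & Sons, NY, 1980) pp. 375–403.
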